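# Exact asymptotics of Generalized Information Criterion for sparse logistic and related models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimization of Generalized Information Criterion over subsets of $P\gg n$ predictors when the competing subsets may be too large for a quadratic expansion of the likelihood. For logistic regression, correctly specified or not, and for general convex Lipschitz losses, we find the limit of the smallest empirical risk attainable with $k$ predictors, uniformly in $k$. When $k\log(P/n)$ is proportional to $n$ and the fit is nondegenerate, the best subset estimator converges to the unique solution of an explicit system of equations. The limits are the same for i.i.d. irrelevant predictors of any law with finite variance and for correlated Gaussian ones. They yield the critical penalties for estimation consistency and for selection consistency. The latter is the maximum of two terms, one of which is invisible to local expansions and can exceed the other by an arbitrary factor.

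## 1 Introduction

Let $(x_i,z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,z,y)$. Here $y$ is a response, $x\in\mathbb R^d$ holds the relevant predictors and has first coordinate 1, and $z\in\mathbb R^P$ holds the irrelevant ones. The set $s_0$ of columns which form $x$ is unknown, $d$ is fixed and $P=P_n$ grows. Linear predictors are fitted with a loss $\rho$. The main example is the logistic loss

$$\rho(y,m)=\log(1+e^m)-ym,\qquad y\in\{0,1\}. \tag{1}$$

Put $R_n(\theta,b)=n^{-1}\sum_i\rho(y_i,x_i'\theta+z_i'b)$. For a set $s$ of columns containing the intercept, let $R_n(s)$ be the infimum of $R_n$ over coefficients supported on $s$. Generalized Information Criterion with penalty $a_n$ is

$$GIC(s)=2nR_n(s)+a_n|s|, \tag{2}$$

and for a bound $k_n$ on the model size the selected model is

$$\hat s=\arg\min_{|s|\le k_n}GIC(s). \tag{3}$$

The choice $a_n=\log n+2\gamma\log P$ gives Extended BIC (EBIC), and $\gamma=0$ gives BIC.

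For bounded $k_n$ and $P=n^\kappa$, Chen and Chen [5] stated that EBIC is consistent when $\gamma>1-1/(2\kappa)$. Mielniczuk and Szymanowski [16] pointed out a gap in that proof and argued that $k_n$ should be allowed to grow. They proved consistency for $k_n^2\log P=o(n)$ and $k_n\log P=o(a_n)$. Barber and Drton [2] obtained the above range of $\gamma$ for random predictors and slowly growing $k_n$. Further sufficient conditions are given in [8], in [13] for Bayesian selection and in [12] for misspecified models. Fan and Zhou [7] found the law of the largest spurious likelihood ratio when $k\log P$ is much smaller than $n$.

These results concern models on which irrelevant predictors change the empirical risk by $o(1)$. With

$$L=\log(P/n),$$

this ceases to be true at size $n/L$. For such sizes risk bounds are known up to constants [1]. Exact results exist for squared error, with binary coefficients [11] and for sparse regression codes [21]; see also [4] for minimal penalties in Gaussian models. For the logistic loss, Sur and Candès [20] describe the estimator in a single large model which is not selected from the data. Separability after selection, for $P$ proportional to $n$, is studied by the nonrigorous replica method in [22].

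Here we describe rule (3) with no restriction on $k_n$. Let $Z$ be an independent standard normal variable and define

$$G_t(\theta,\sigma)=-t\,E\log E_Z\exp\{-\rho(y,x'\theta+\sigma Z)/t\}, \tag{4}$$

$$J_\alpha(\theta,\sigma)=\sup_{t>0}\{G_t(\theta,\sigma)-t\alpha\},\qquad \Lambda(\alpha)=\inf_{\theta\in\mathbb R^d,\ \sigma\ge0}J_\alpha(\theta,\sigma). \tag{5}$$

Theorem 1 shows that the best subset of size $k$ has empirical risk $\Lambda(kL/n)+o_P(1)$, uniformly in $k\ge d$. Thus the search through the irrelevant predictors acts as one Gaussian random effect. Theorem 2 gives the limits of the best subset estimator, of its fitted values and of its prediction risk. It is a counterpart of the theory in [20] for selected models.

Theorem 3 gives the critical penalty for consistent estimation. In a correctly specified logistic model it equals $2\log(P/n)$, so unrestricted BIC estimates consistently for $1<\kappa<3/2$ and fails for $\kappa>3/2$. Theorem 4 shows that, when $k_nL/n\to A$, the critical penalty for selection consistency is

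$$a_n^*=2\max\{\omega\log P,\ \tau^*(A)L\}. \tag{6}$$

Here $\omega$ is the usual ratio of score variance to curvature, and $\tau^*(A)$ is the largest average rate of decrease of $\Lambda$ on an interval $[0,\alpha]$ with $\alpha\le A$. If the loss is not the true negative log-likelihood, the second term can dominate. The bound $k_n$ then decides whether GIC is consistent.

The main tools are Lemmas 2 and 3. They show that $\alpha n/L$ irrelevant predictors can move the empirical law of a linear predictor away from the Gaussian law by relative entropy $\alpha$, and by no more. For the case $\alpha=0$ with Gaussian data see [3]. For fixed $(\theta,\sigma)$, $J_\alpha$ is the distortion-rate function of an i.i.d. Gaussian codebook (cf [6]). The construction in Lemma 3 combines successive selection of columns, as in [21], with Föllmer's drift [10]. Related uses of a controlled diffusion appear in [17] and [18]. We do not treat growing $d$, $P=O(n)$, losses which are not Lipschitz, or penalties asymptotically equal to the critical ones.

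## 2 Main results

Write $w=(x,y)$ and $R(\theta)=E\rho(y,x'\theta)$. For $b\in\mathbb R^P$ let $|b|_0$ be the number of nonzero coordinates and $\|b\|_\Sigma^2=E(z'b)^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The following conditions are in force throughout.

$C1$: The law of $w$ does not depend on $n$, $y$ takes values in a closed subset of $\mathbb R$, $E\|x\|^2<\infty$ and $E\rho(y,0)<\infty$. The loss is continuous, and each $\rho(y,\cdot)$ is convex, nonconstant and 1-Lipschitz with infimum 0. The risk $R$ has a unique minimizer $\theta^*$, and $R^*=R(\theta^*)>0$.

$C2$: $P/n\to\infty$, $\log P=o(n)$, $z$ is independent of $w$, and one of the following holds:

(a) the coordinates of $z$ are i.i.d. with a fixed law of mean 0 and variance 1;

(b) $z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\log\lambda_{max}(\Sigma)=o(L)$.

*Remark 1.* Condition $C1$ allows the logistic, hinge, quantile and Huber losses and assumes no model for $y$ given $x$. It implies that $R$ has bounded level sets and that $x'c=0$ a.s. only for $c=0$. Dependence between $x$ and $z$ is discussed in Remark 3.

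For a real variable $W$ defined jointly with $w$, put
$$I(W)=E\,KL\big(\mathrm{Law}(W|w)\,\|\,N(0,1)\big),$$
where $KL$ is the Kullback–Leibler divergence. We write $I_V(W)$ when the conditioning is on $(w,V)$. For $h(w,u)\ge0$ let $W_h$ have conditional density proportional to $e^{-h(w,u)}\varphi(u)$. Directly from the definitions,

$$Eh(w,W)+I(W)=-E\log E_Ze^{-h(w,Z)}+E\,KL\big(\mathrm{Law}(W|w)\,\|\,\mathrm{Law}(W_h|w)\big). \tag{7}$$

All samples are placed on one probability space, with $(w_i)$ a single i.i.d. sequence. Convergence in probability will often be checked along almost surely convergent subsequences. We begin with a moderate deviation bound which needs only two moments.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with the law in $C2$(a). Fix $\delta\in(0,1)$, $B<\infty$ and $\ell_n\to\infty$ with $\ell_n=o(n)$. For all large $n$ the following holds. If $|g_i|\le B$, $\|g\|^2\ge\delta n$, $|e_i(u)|\le B(1+u^2)$ and $Ee_i(\xi_i)\le\delta/2$, then*

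$$\mathscr P\Big(\sum_ig_i\xi_i\le-(1-\delta)\sqrt{2\ell_n}\,\|g\|,\ \ \sum_ie_i(\xi_i)\le\delta n\Big)\ge e^{-\ell_n}.$$

*Proof.* Choose $q$ so large that $\Phi(-q)/2\ge e^{-(1+\delta)q^2/2}$, and let $N=\lceil2(1-\delta)\ell_n/q^2\rceil$. Split the indices into $N$ groups, in each of which $\sum g_i^2$ is within $B^2$ of $\|g\|^2/N$. Since $\|g\|^2/N\to\infty$, the group sizes tend to infinity.

Consider the event that, within a given group, $\sum g_i\xi_i\le-q\|g\|/\sqrt N$ and the average of $e_i(\xi_i)$ is at most $\delta$. By Lindeberg's theorem and the weak law for uniformly integrable arrays, its probability is at least $\Phi(-q)/2$ for large $n$, uniformly in $g$ and $(e_i)$. These $N$ events are independent, and their intersection implies the event of the lemma. Its probability is at least $\exp\{-(1-\delta^2)\ell_n-q^2\}\ge e^{-\ell_n}$. $\square$

Let $K=\lfloor(n/\log P)^{1/2}\rfloor$. Under $C2$(a) let $b^{(1)}$ retain the $K$ coordinates of $b$ which are largest in absolute value. Under $C2$(b) let $b^{(1)}=0$. In both cases $b^{(2)}=b-b^{(1)}$. In the next lemma $b_n$ may depend on the data in any way.

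**Lemma 2.** *With probability one the following holds. Suppose that along a subsequence $\|b_n\|_\Sigma\to1$ and $\limsup|b_n|_0L/n\le\alpha<\infty$. Then along a further subsequence $\|b_n^{(2)}\|_\Sigma\to\nu$, and the empirical law of $(w_i,z_i'b_n)$ converges weakly to the law of $(w,V+\nu W)$, where*

$$V\text{ is independent of }w,\qquad EV=0,\qquad EV^2=1-\nu^2,\qquad I_V(W)\le\alpha .$$

*For a new observation $z$, the law of $z'b_n$ converges to that of $V+\nu Z$.*

*Proof.* Fix an integer $A>\alpha$ and let $\mathscr B_n=\{b:\|b\|_\Sigma\le1,\ |b|_0\le An/L\}$. Uniformly in $k\le An/L$, there are at most $(eP/k)^k=e^{kL+o(n)}$ supports of size $k$.

We first show that for each $\delta>0$ there is $M$ such that almost surely, for large $n$,

$$\sup_{b\in\mathscr B_n}\#\{i:|z_i'b|\ge M\}\le\delta n. \tag{8}$$

The argument is by sample compression (cf [9]). On a fixed support of size $k$ write $z_i'b=\zeta_i'u$, where $\zeta_i$ has identity covariance and dimension at most $k$, and $\|u\|=\|b\|_\Sigma$. If (8) fails, there are a support, a vector $u$ with $\|u\|\le1$ and a set $D$ with $|D|\ge\delta n/2$ such that $\zeta_i'u\ge M$ for $i\in D$.

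Let $u_D$ be the solution of these inequalities with least norm. It is a nonnegative combination of the active $\zeta_i$. By Carathéodory's theorem for cones, $u_D=u_{D_0}$ for some $D_0\subset D$ with $|D_0|\le k$. Fix $D_0\subset D$ and condition on the rows in $D_0$. When $\|u_{D_0}\|\le1$, Chebyshev's inequality shows that the remaining inequalities hold with probability at most $M^{-2(|D|-k)}\le M^{-\delta n/2}$. There are at most $3^ne^{An+o(n)}$ choices of the support, $D_0$ and $D$. For large $M$ the Borel–Cantelli lemma gives (8).

Next let $g(w,v,u)$ be bounded and Lipschitz, and put $\bar g_\nu(w,v)=\log Ee^{g(w,v,\nu Z)}$. This function is bounded and Lipschitz in $(w,v,\nu)$. We claim that almost surely

$$\limsup_n\sup_{b\in\mathscr B_n}\Big\{\frac1n\sum_i\big[g(w_i,z_i'b^{(1)},z_i'b^{(2)})-\bar g_{\|b^{(2)}\|_\Sigma}(w_i,z_i'b^{(1)})\big]-\frac{|b|_0L}n\Big\}\le0, \tag{9}$$

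$$\sup_{b\in\mathscr B_n}\Big|\frac1n\sum_ig(w_i,z_i'b^{(1)},0)-Eg(w,z'b^{(1)},0)\Big|\to0. \tag{10}$$

For each pair of supports of $b^{(1)}$ and $b^{(2)}$ with total size $k$, take an $\eta$-net in $\|\cdot\|_\Sigma$ inside the corresponding subset of $\mathscr B_n$. For a given $k$ these nets have together at most $\binom Pk(6/\eta)^k\le e^{kL+o(n)}$ points.

For a fixed net point, $z_i'b^{(2)}$ is independent of $(w_i,z_i'b^{(1)})$. Under $C2$(b) it is normal. Under $C2$(a) we have $\|b^{(2)}\|_\infty\le K^{-1/2}$, so by Lindeberg's theorem its bounded Lipschitz distance from $N(0,\|b^{(2)}\|^2)$ tends to zero uniformly. Hence the exponential of the sum in (9) has expectation $e^{o(n)}$. By Markov's inequality this sum exceeds $kL+\delta n$ with probability at most $e^{-kL-\delta n+o(n)}$. The union over $k$ and the nets has summable probability.

By (8), moving from $b$ to a net point changes $z_i'b^{(1)}$ and $z_i'b^{(2)}$ by at most $M\eta$, except for $2\delta n$ indices. Letting $\eta\to0$ and then $\delta\to0$ gives (9). Relation (10) follows in the same way from Hoeffding's inequality, since the vectors $b^{(1)}$ have a net of size $(3P/\eta)^K=e^{o(n)}$.

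Work on the event where (8)–(10) hold for all integers $A$, all rational $\delta$ and a countable uniformly dense family of compactly supported Lipschitz $g$, and where the empirical law of $w_i$ converges. In view of (8) we may rescale $b_n$ to norm one, and the empirical laws of $(w_i,z_i'b_n^{(1)},z_i'b_n^{(2)})$ are tight. Pass to a subsequence along which they converge to some $Q$, $\|b_n^{(2)}\|_\Sigma\to\nu$, and $z'b_n^{(1)}$ converges in law to some $V$.

The variables $(z'b)^2$ with $\|b\|_\Sigma\le1$ are uniformly integrable. Under $C2$(a) this is seen by splitting each coordinate into a bounded centered part and a centered part of small variance. Thus $EV=0$ and $EV^2=1-\nu^2$. By (10), the first two coordinates of $Q$ have the law of an independent pair $(w,V)$.

Let $Q_0$ be the law of $(w,V,\nu Z)$. Jensen's inequality and (9) give
$$\int g\,dQ-\log\int e^g\,dQ_0\le\int(g-\bar g_\nu)\,dQ\le\alpha .$$
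By the Donsker–Varadhan formula, the supremum of the left side over $g$ is $KL(Q\|Q_0)$. If $\nu>0$, let $W$ be the third coordinate divided by $\nu$, so that $I_V(W)=KL(Q\|Q_0)\le\alpha$. If $\nu=0$, the third coordinate vanishes because $Q\ll Q_0$, and we take $W=Z$. The last assertion follows from Lindeberg's theorem. $\square$

The entropy bound of Lemma 2 is attained, and no combinatorial search is needed for this.

**Lemma 3.** *Let $h(w,u)\ge0$ be continuous and Lipschitz in $u$ uniformly in $w$, with $Eh(w,0)<\infty$. There are random vectors $b_n$ such that, in probability,*

$$|b_n|_0L/n\to I(W_h),\qquad \frac1n\sum_ih(w_i,z_i'b_n)\to Eh(w,W_h).$$

*Under $C2$(a) they are obtained in a single pass through the columns.*

*Proof.* Assume $C2$(a) first. Let $B\ge1$ be a Lipschitz constant of $h$ and fix $\delta\in(0,1/2)$. Convolution in $u$ with a narrow smooth kernel gives a function $\tilde h$ with $|\tilde h-h|\le\delta$, $|\tilde h'|\le B$ and uniformly bounded derivatives of orders 2 to 4. For $v\in[0,1]$ put
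$$F_v(w,u)=-\log E\exp\{-\tilde h(w,u+\sqrt vZ)\}.$$
Differentiation under the expectation shows that $|F_v'|\le B$ and that the derivatives in $u$ of orders 2 to 4 are uniformly bounded. The heat equation gives $\partial_vF_v=(F_v''-F_v'^2)/2$.

Start from $b=0$ and $v=1$. In the current state put
$$u_i=z_i'b,\qquad g_i=F_v'(w_i,u_i),\qquad c^2=\frac{2L}{\max(\|g\|^2,\delta n)} .$$
Read the next column $(\xi_i)$ and accept it if

$$\sum_i\big[F_{v-c^2}(w_i,u_i+c\xi_i)-F_v(w_i,u_i)\big]\le-(1-2\delta)L+2\delta nc^2. \tag{11}$$

An accepted column receives coefficient $c$, and $v$ is replaced by $v-c^2$. Stop when $v<2L/(\delta n)$. As $c^2\ge2L/(B^2n)$, at most $B^2n/(2L)$ columns are accepted.

By Taylor's formula and the equation for $F_v$, the left side of (11) is at most

$$c\sum_ig_i\xi_i+\frac{c^2}2\|g\|^2+c^2\sum_ie_i(\xi_i), \tag{12}$$

where, for a constant $C$,
$$e_i(\xi)=\tfrac12F_v''(w_i,u_i)(\xi^2-1)+C\big(\xi^2\min(1,c|\xi|)+c|\xi|+c^2\big).$$
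Since $c^2\le2L/(\delta n)\to0$, we have $Ee_i(\xi_i)\to0$ uniformly. The new column is independent of the current state.

If $\|g\|^2\ge\delta n$, apply Lemma 1 with $\ell_n=L$. With conditional probability at least $e^{-L}$, expression (12) is at most $-2(1-\delta)L+L+\delta nc^2$, and (11) holds.

If $\|g\|^2<\delta n$, then $\delta nc^2=2L$ and the first term of (12) has variance at most $2L$. With conditional probability tending to one, (12) is at most $2\delta L+L+\delta nc^2$, which equals the right side of (11).

Thus, until the procedure stops, each column is accepted with conditional probability at least $e^{-L}=n/P$. The probability that the columns run out is at most $\mathscr P(\mathrm{Bin}(P,n/P)\le B^2n/(2L))$, which tends to zero. At the end $\|b\|^2=1-v\to1$, $\|b^{(1)}\|^2\le2KL/(\delta n)\to0$ and $F_v-\tilde h\to0$ uniformly. Summing (11) over the accepted columns and using the law of large numbers for $F_1(w_i,0)$, we obtain

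$$\frac1n\sum_ih(w_i,z_i'b)+\frac{|b|_0L}n\le-E\log E_Ze^{-h(w,Z)}+(B^2+4)\delta+o_P(1). \tag{13}$$

Letting $\delta\to0$ slowly removes the term with $\delta$ and preserves $\|b\|\to1$ and $\|b^{(1)}\|\to0$.

Under $C2$(b) we use the paving theorem ([14], Theorem 6.1). For a symmetric matrix $T$ with zero diagonal and $\eta\in(0,1)$, it partitions the indices into $O(\eta^{-4})$ classes whose principal submatrices have norm at most $\eta\|T\|$. Apply it to $\Sigma-\mathrm{Id}$ with $\eta=1/(L\lambda_{max}(\Sigma))$. The largest class $D$ has $|D|\ge Pe^{-o(L)}$ and $\|\Sigma_D-\mathrm{Id}\|\le1/L$. On an enlarged space we may therefore write

$$z_{i,D}=(1-1/L)^{1/2}\xi_i+\zeta_i, \tag{14}$$

where $\xi_i$ is a standard normal vector and $\zeta_i$ is an independent centered normal vector with covariance at most $(2/L)\mathrm{Id}$. Run the procedure on the vectors $\xi_i$ and divide its output by $(1-1/L)^{1/2}$. The resulting $b$ is independent of $(\zeta_i)$, so $n^{-1}\sum_i|\zeta_i'b|\to0$ in probability. Since $\log(|D|/n)\sim L$, we again obtain (13) without the term in $\delta$, and $\|b\|_\Sigma\to1$.

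In both cases apply Lemma 2 along a subsequence on which $|b_n|_0L/n\to\alpha$. The limit has $\nu=1$, $V=0$ and $I(W)\le\alpha$. As $h$ is continuous and nonnegative, $Eh(w,W)\le\liminf n^{-1}\sum_ih(w_i,z_i'b_n)$. Comparison of (13) with (7) now shows that $W$ has the conditional law of $W_h$, that $\alpha=I(W_h)$, and that the averages of $h$ converge to $Eh(w,W_h)$. $\square$

For given $(\theta,\sigma)$ and $t>0$, let $W_t$ have conditional density proportional to

$$\varphi(u)\exp\{-\rho(y,x'\theta+\sigma u)/t\}, \tag{15}$$

and put $D_t=E\rho(y,x'\theta+\sigma W_t)$. By (7), $D_t+tI(W_t)=G_t(\theta,\sigma)$.

**Lemma 4.** *(i) If $V$ is centered and independent of $w$, and $I_V(W)\le\alpha$, then $E\rho(y,x'\theta+V+\sigma W)\ge J_\alpha(\theta,\sigma)$.*

*(ii) If $\alpha,\sigma>0$, then $J_\alpha(\theta,\sigma)=\inf\{D_t:I(W_t)<\alpha\}$. If this value is positive, it equals $D_t$ for some $t$ with $I(W_t)=\alpha$. Equality in (i) then forces $V=0$ and $\mathrm{Law}(W|w)=\mathrm{Law}(W_t|w)$.*

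*(iii) $\Lambda$ is nonnegative and nonincreasing, $\Lambda(0)=R^*$, and $\Lambda(\alpha)\to0$ as $\alpha\to\infty$.*

*Proof.* Let $f_t(y,m)=-t\log E_Ze^{-\rho(y,m+\sigma Z)/t}$. Marginals of log-concave functions are log-concave [19], so $f_t$ is convex in $m$. Identity (7), with $(w,V)$ in place of $w$, and Jensen's inequality give

$$E\rho(y,x'\theta+V+\sigma W)+t\alpha\ge Ef_t(y,x'\theta+V)\ge G_t(\theta,\sigma). \tag{16}$$

This proves (i).

Let $\sigma>0$. By the Lipschitz property and dominated convergence, $D_t$ and $I(W_t)$ are continuous in $t$. As $t\to\infty$, we have $I(W_t)\to0$ and $G_t\to E\rho(y,x'\theta+\sigma Z)$. As $t\to0$, we have $0\le D_t\le G_t\to0$, because $\inf\rho(y,\cdot)=0$.

Put $t_0=\inf\{t:I(W_t)<\alpha\}$. If $t_0=0$, both sides of the formula in (ii) vanish, by (i). If $t_0>0$, then $I(W_{t_0})=\alpha$, so $D_{t_0}=G_{t_0}-t_0\alpha\le J_\alpha$. Together with (i) and continuity this gives the formula and $D_{t_0}=J_\alpha$.

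Equality in (i) turns both inequalities in (16), for $t=t_0$, into equalities. The function $f_t(y,\cdot)$ is real analytic, convex, nonnegative and unbounded, hence strictly convex. Thus $V=0$, and (7) identifies the law of $W$.

Finally, $J_0(\theta,\sigma)=E\rho(y,x'\theta+\sigma Z)\ge R(\theta)$, with equality for $\sigma=0$. Also $\Lambda(\alpha)\le D_t$ once $\alpha\ge I(W_t)$. This gives (iii). $\square$

The coefficients in (2) are not assumed to be bounded. The next lemma deals with this.

**Lemma 5.** *With probability one the following holds along any subsequence. Suppose that $\limsup|b_n|_0L/n\le\alpha<\infty$ and that $R_n(\theta_n,b_n)$ is bounded. Put $r_n=\|\theta_n\|+\|b_n\|_\Sigma$.*

*(i) If $r_n$ is bounded, then along a further subsequence $\theta_n\to\theta$, $\|b_n\|_\Sigma\to\bar\sigma$ and*

$$\liminf R_n(\theta_n,b_n)\ge E\rho(y,x'\theta+\bar\sigma V+\bar\sigma\nu W)\ge J_\alpha(\theta,\bar\sigma\nu)\ge\Lambda(\alpha), \tag{17}$$

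*where $V,W,\nu$ are given by Lemma 2 for $b_n/\|b_n\|_\Sigma$.*

*(ii) If $r_n\to\infty$, then $\Lambda(\alpha)=0$ and $\|b_n\|_\Sigma\to\infty$.*

*Proof.* When $\|b_n\|_\Sigma=0$, any coordinate vector may serve as $b_n/\|b_n\|_\Sigma$. Part (i) follows from Lemma 2, the portmanteau theorem and Lemma 4(i).

For (ii), pass to a subsequence with $\theta_n/r_n\to c$ and $\|b_n\|_\Sigma/r_n\to\bar\sigma$, so that $\|c\|+\bar\sigma=1$. Let $U=x'c+\bar\sigma(V+\nu W)$ be the limit given by Lemma 2. By convexity, $R_n$ is uniformly bounded on the segments from 0 to $(\theta_n,b_n)$. Hence $\sup_{r>0}E\rho(y,rU)<\infty$. By Fatou's lemma and convexity, $r\mapsto\rho(y,rU)$ is almost surely nonincreasing.

Suppose that $\bar\sigma\nu=0$. Jensen's inequality shows that $R(rc)$ is bounded in $r>0$, so $c=0$. Then $U=V$ is independent of $y$ and takes both signs. This makes $\rho(y,\cdot)$ bounded, hence constant, contrary to $C1$.

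Therefore $\bar\sigma\nu>0$ for every such subsequence, and $\|b_n\|_\Sigma\to\infty$. Moreover $U\ne0$ a.s., since $W$ has a conditional density. Thus $\rho(y,rU)$ decreases to $\inf\rho(y,\cdot)=0$. Lemma 4(i) gives $\Lambda(\alpha)\le E\rho(y,rU)\to0$. $\square$

**Theorem 1.** *Under $C1$ and $C2$ the function $\Lambda$ is continuous on $[0,\infty)$, and in probability*

$$\sup_{k\ge d}\Big|\min_{|s|\le k}R_n(s)-\Lambda(kL/n)\Big|\to0. \tag{18}$$

*Proof.* Let $k_n\ge d$ and $k_nL/n\to\alpha<\infty$. Lemma 5, applied to approximate minimizers, gives $\liminf\min_{|s|\le k_n}R_n(s)\ge\Lambda(\alpha)$ almost surely.

For the upper bound, the model $s_0$ has empirical risk at most $R^*+o_P(1)$. This covers $\alpha=0$, and also the pairs with $\sigma=0$ in (5). For $\alpha,\sigma>0$ take $t$ with $I(W_t)<\alpha$ and apply Lemma 3 to $h(w,u)=\rho(y,x'\theta+\sigma u)/t$. With probability tending to one, $(\theta,\sigma b_n)$ uses at most $k_n$ columns, and its empirical risk tends to $D_t$. Lemma 4(ii) now gives $\min_{|s|\le k_n}R_n(s)\to\Lambda(\alpha)$ in probability.

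This holds for every $\alpha$ and every such sequence $k_n$, so a diagonal argument shows that $\Lambda$ is continuous. Both terms in (18) are nonnegative and monotone in $k$, and $\Lambda$ vanishes at infinity. Convergence on finite grids of $\alpha$ therefore implies (18). $\square$

*Remark 2.* Under $C2$(a), the upper bound is attained by the single pass of Lemma 3 once the $d$ relevant columns and $(\theta,\sigma,t)$ are given. To first order, exhaustive search over the irrelevant predictors gains nothing over this pass.

The next theorem applies in particular to the best subset estimator of size $k_n\sim\alpha n/L$.

**Theorem 2.** *Assume $C1$ and $C2$. Let $(\hat\theta,\hat b)$ satisfy $|\hat b|_0L/n\le\alpha+o_P(1)$ and $R_n(\hat\theta,\hat b)\le\Lambda(\alpha)+o_P(1)$.*

*(i) If $\alpha=0$, then $\hat\theta\to\theta^*$ and $\|\hat b\|_\Sigma\to0$ in probability.*

*(ii) If $0<\Lambda(\alpha)<R^*$, then the system*

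$$E(xW_t)=0,\qquad EW_t^2=1,\qquad I(W_t)=\alpha, \tag{19}$$

*with $W_t$ defined by (15), has exactly one solution $(\theta,\sigma,t)\in\mathbb R^d\times(0,\infty)^2$. In probability,*
$$\hat\theta\to\theta,\qquad\|\hat b\|_\Sigma\to\sigma,$$
*the empirical law of $(w_i,z_i'\hat b)$ converges to the law of $(w,\sigma W_t)$, and the risk of $(\hat\theta,\hat b)$ on a new observation converges to $E\rho(y,x'\theta+\sigma Z)$.*

*Proof.* Pass to a subsequence on which the assumptions hold almost surely. In both cases $\Lambda(\alpha)>0$. By Lemma 5 the estimator is bounded, and at each limit point all inequalities in (17) are equalities.

If $\alpha=0$, then $N=\bar\sigma(V+\nu W)$ is independent of $w$, centered and of variance $\bar\sigma^2$. With $e_1$ the direction of the intercept, $ER(\theta+Ne_1)=R^*$. Uniqueness of $\theta^*$ gives $\bar\sigma=0$ and $\theta=\theta^*$. This proves (i).

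In case (ii) put $\sigma=\bar\sigma\nu$. The pair $(\theta,\sigma)$ minimizes $J_\alpha$, and $\sigma>0$ because $J_\alpha(\theta,0)\ge R^*$. By Lemma 4(ii), $V=0$, hence $\nu=1$, and $W$ has the law of $W_t$ for some $t$ with $I(W_t)=\alpha$ and $D_t=\Lambda(\alpha)$. Call a triple $(\theta,\sigma,t)$ with these last two properties optimal. The stated limits follow from Lemma 2 once we show that there is only one optimal triple. We also have to show that the optimal triples are exactly the solutions of (19).

Take an optimal triple. For $\tilde\theta\in\mathbb R^d$ and $\tilde\sigma>0$ define $\tilde W$ by $x'\tilde\theta+\tilde\sigma\tilde W=x'\theta+\sigma W_t$. The loss is unchanged, so the equality case of Lemma 4 excludes $I(\tilde W)<\alpha$. A change of variables gives
$$I(\tilde W)=\alpha+\log(\tilde\sigma/\sigma)+\tfrac12(E\tilde W^2-EW_t^2).$$
This expression is thus minimal at $(\theta,\sigma)$, and differentiation yields (19).

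Next we show that $J_\alpha$ is convex on $\{\sigma>0\}$, using displacement convexity of entropy [15]. A variable with conditional density (15) can be written as $T(w,Z)$, where $T(w,\cdot)$ is an increasing diffeomorphism. For such maps

$$I(T(w,Z))=E\big[\tfrac12(T^2-Z^2)-\log\partial_ZT\big], \tag{20}$$

which is strictly convex in $T$. Take $(\theta_j,\sigma_j,T_j)$, $j=1,2$, with (20) at most $\alpha$, and $\lambda\in(0,1)$. Let $\theta$, $\sigma$ and $\sigma T$ be the convex combinations, with weights $\lambda$ and $1-\lambda$, of $\theta_j$, $\sigma_j$ and $\sigma_jT_j$. Then $T$ is a convex combination of $T_1$ and $T_2$. Hence (20) is at most $\alpha$ for $T$, with strict inequality unless $T_1=T_2$. By convexity of $\rho$, the loss of $x'\theta+\sigma T$ is at most the convex combination of the two losses. Lemma 4 now gives convexity of $J_\alpha$.

Let $(\theta,\sigma,t)$ solve (19). Differentiating the $N(x'\theta,\sigma^2)$ density in (4) gives
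$$\nabla_\theta G_t=-\frac t\sigma E(xW_t)=0,\qquad\partial_\sigma G_t=\frac t\sigma(1-EW_t^2)=0 .$$
The convex function $J_\alpha$ lies above $G_t-t\alpha$. It touches that function at $(\theta,\sigma)$, since $J_\alpha\le D_t=G_t-t\alpha$ there. Hence $(\theta,\sigma)$ minimizes $J_\alpha$, and the triple is optimal.

Finally, take two optimal triples. Their maps satisfy $T_1=T_2$, as otherwise the above combination would attain $\Lambda(\alpha)$ with entropy below $\alpha$. Let $\psi_y$ be the right derivative of $\rho(y,\cdot)$, which is bounded, nondecreasing and nonconstant. Equality of the two densities (15) gives, almost surely and for all $u$,
$$\frac{\sigma_1}{t_1}\psi_y(x'\theta_1+\sigma_1u)=\frac{\sigma_2}{t_2}\psi_y(x'\theta_2+\sigma_2u).$$
Comparing total increments, we get $\sigma_1/t_1=\sigma_2/t_2$. Thus $\psi_y$ is invariant under the map $m\mapsto x'\theta_2+(\sigma_2/\sigma_1)(m-x'\theta_1)$.

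If $\sigma_1\ne\sigma_2$, this map is a dilation about $x'\theta_0$, where $\theta_0=(\sigma_1\theta_2-\sigma_2\theta_1)/(\sigma_1-\sigma_2)$. The monotone function $\psi_y$ is then constant on each side of $x'\theta_0$. So $\rho(y,\cdot)$ is minimal at that point and $R(\theta_0)=0$, contrary to $C1$. Hence $\sigma_1=\sigma_2$ and $t_1=t_2$. A nonconstant monotone function is not periodic, so $x'\theta_1=x'\theta_2$ a.s. and $\theta_1=\theta_2$. $\square$

We return to rule (3). From now on $(\hat\theta,\hat b)$ is supported on $\hat s$ and has empirical risk within $1/n$ of $R_n(\hat s)$. Define

$$\tau^*(A)=\sup_{0<\alpha<A}\frac{R^*-\Lambda(\alpha)}\alpha\quad(0<A\le\infty),\qquad\tau^*(0)=0. \tag{21}$$

The value $A=\infty$ includes the search over all subsets.

**Theorem 3.** *Assume $C1$ and $C2$. Let $a_n/(2L)\to\tau\in(0,\infty)$ and $k_nL/n\to A\in(0,\infty]$. Then, in probability,*

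$$\frac{GIC(\hat s)}{2n}\to\min_{0\le\alpha\le A}\{\Lambda(\alpha)+\tau\alpha\}, \tag{22}$$

*and the distance from $|\hat s|L/n$ to the set of minimizers tends to zero.*

*(i) If $\tau>\tau^*(A)$, then $|\hat s|=o_P(n/L)$, $\hat\theta\to\theta^*$ and $\|\hat b\|_\Sigma\to0$ in probability.*

*(ii) If $\tau<\tau^*(A)$, there is $c>0$ such that $\mathscr P(|\hat s|\ge cn/L,\ \|\hat b\|_\Sigma\ge c)\to1$.*

*Proof.* The first two assertions follow from Theorem 1. Models with fewer than $d$ columns are covered because their empirical risk is at least $\min_{|s|\le d}R_n(s)$. If $\tau>\tau^*(A)$, the only minimizer is 0 and Theorem 2(i) applies.

If $\tau<\tau^*(A)$, the minimum in (22) is less than $R^*$. With probability tending to one, $|\hat s|L/n$ then lies in a fixed compact subset of $(0,\infty)$ and $R_n(\hat\theta,\hat b)\le R^*-c'$ for some $c'>0$. Suppose that the claim about $\hat b$ fails. Then, for some $c_n\to0$, these events and $\|\hat b\|_\Sigma\le c_n$ occur together infinitely often with positive probability. Along such a subsequence Lemma 5(ii) shows that $\hat\theta$ is bounded. Now (17) with $\bar\sigma=0$ gives $\liminf R_n(\hat\theta,\hat b)\ge R^*$, a contradiction. $\square$

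**Corollary 1.** *Let $\rho$ be the logistic loss and $\mathscr P(y=1|x)=p(x'\theta^*)$, where $p(m)=1/(1+e^{-m})$. Then $R^*-\alpha\le\Lambda(\alpha)<R^*$ for $\alpha>0$, and $\tau^*(A)=1$ for all $A>0$. If $d=1$, then $\Lambda(\alpha)=\max(R^*-\alpha,0)$.*

*Proof.* The value $G_1(\theta,\sigma)$ is the logarithmic risk of the conditional probability $E_Zp(x'\theta+\sigma Z)$. It is therefore at least the conditional entropy $R^*$. Hence $\Lambda(\alpha)\ge R^*-\alpha$ and $\tau^*(A)\le1$.

Put $\psi=p(x'\theta^*)-y$ and $v=E\psi^2=E\rho''(y,x'\theta^*)$, and take $W=Z-\sigma\psi$. Then $I(W)=\sigma^2v/2$. As $\sigma\to0$, Taylor's formula gives
$$E\rho(y,x'\theta^*+\sigma W)=R^*-\sigma^2v/2+o(\sigma^2).$$
By Lemma 4(i), $\Lambda(\alpha)\le R^*-\alpha+o(\alpha)$ as $\alpha\to0$. This proves the first two claims.

Let $d=1$. For $\sigma>0$ choose $\theta$ with $Ep(\theta+\sigma Z)=Ey$, and take $t=1$. By Bayes' formula, $W_1$ is standard normal and $\mathscr P(y=1|W_1)=p(\theta+\sigma W_1)$. Thus $I(W_1)$ is the mutual information of $y$ and $W_1$, and $D_1=R^*-I(W_1)$. As $\sigma$ varies, $I(W_1)$ takes every value in $(0,R^*)$. $\square$

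The triple in the last paragraph solves (19). So when all predictors are irrelevant and $0<\alpha<R^*$, the responses and the best subset fit have the same limiting joint law as in a genuine logistic model with a Gaussian predictor.

Exact recovery of $s_0$ also requires control of small supersets. For this we add a smoothness condition.

$C3$: The vector $x$ and the law in $C2$(a) are subgaussian. All coordinates of $\theta^*$, except possibly the intercept, are nonzero. The function $q(x,m)=E(\rho(y,m)|x)$ has a uniformly bounded second derivative in $m$, continuous in $m$, and $H=E[q''(x,x'\theta^*)xx']$ is positive definite.

For the logistic loss the conditions on $q$ are automatic. Under $C3$ the derivative $\psi=\rho'(y,x'\theta^*)$ exists almost surely and $E(\psi x)=0$. Put
$$\bar q=Eq''(x,x'\theta^*),\qquad\omega=E\psi^2/\bar q .$$
We have $\omega>0$ because $R^*>0$. For $s\supsetneq s_0$ let $j=|s|-d$ and $\lambda_j=j\log(eP/j)$. Let $\zeta_{i,s}$ be the vector of irrelevant predictors in $s$, transformed linearly to have identity covariance, and put $S_s=(n\bar q)^{-1/2}\sum_i\psi_i\zeta_{i,s}$.

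**Lemma 6.** *Assume $C1$–$C3$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, all $s\supsetneq s_0$ with $j\le\delta n/L$ satisfy*

$$\|S_s\|^2\le(2+\varepsilon)\omega\lambda_j,\qquad\big|2n\{R_n(s_0)-R_n(s)\}-\|S_s\|^2\big|\le\varepsilon\lambda_j. \tag{23}$$

*Proof.* For large $n$ we have $jL\le\lambda_j\le2\delta n$. There are at most $e^{\lambda_j}$ models with a given $j$, and $\sum_je^{-c\lambda_j}\to0$ for each $c>0$.

For a unit vector $e$, the variable $\bar q^{-1/2}\psi_i\zeta_{i,s}'e$ is centered, has variance $\omega$ and is uniformly subgaussian. Its cumulant generating function at small $\mu$ is $\omega\mu^2/2+O(|\mu|^3)$. For small $\delta$, Chernoff's bound gives
$$\mathscr P\Big(e'S_s>\sqrt{(2+\varepsilon/2)\omega\lambda_j}\Big)\le e^{-(1+\varepsilon/8)\lambda_j}.$$
A net of the unit sphere with fixed mesh has $e^{O(j)}=e^{o(\lambda_j)}$ points. The union bound yields the first inequality.

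Let $\xi_i=(H^{-1/2}x_i,\ \bar q^{-1/2}\zeta_{i,s})$ and $m_i=x_i'\theta^*$. The linear predictors in $s$ are $m_i+\xi_i'u$. Their total loss, less its value at $u=0$, equals
$$\sqrt n\,S'u+B(u),\qquad B(u)=\sum_iB_i(u),$$
where
$$B_i(u)=\rho(y_i,m_i+\xi_i'u)-\rho(y_i,m_i)-\psi_i\xi_i'u .$$
Here $S=(S_0,S_s)$, and $S_0=O_P(1)$ does not depend on $s$. The function $B$ is convex and $0\le B_i(u)\le2|\xi_i'u|$.

As $u\to0$, uniformly in $s$, we have $EB_i(u)=(1/2+o(1))\|u\|^2$. This follows from Taylor's formula for $q$ and from $E[q''(x_i,m_i)\xi_i\xi_i']=\mathrm{Id}$. Moreover, $B_i(u)/\|u\|$ is uniformly subgaussian and tends to zero in probability, because $\rho(y_i,\cdot)$ is differentiable at $m_i$. Hence for every fixed $\mu$,
$$\log E\exp\{\pm\mu(B_i(u)-EB_i(u))\}=o(\|u\|^2).$$

Fix $\eta<1/56$ and define $r$ by $nr^2=48\omega\lambda_j$, so that $r^2\le96\omega\delta$. Choosing $\mu$ large and then $\delta$ small, we obtain for $\|u\|\le4r$
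$$\mathscr P\big(|B(u)-n\|u\|^2/2|>2\eta nr^2\big)\le2e^{-3\lambda_j}.$$
An $\eta r$-net of the ball of radius $4r$ has at most $e^{\lambda_j}$ points for large $n$. So with probability tending to one, the deviation is at most $2\eta nr^2$ at all net points of all models.

The convex hull of the net contains the ball of radius $3r$, and there $0\le B\le10nr^2$. By convexity, $B$ is $10nr$-Lipschitz on the ball of radius $2r$. It follows that
$$|B(u)-n\|u\|^2/2|\le14\eta nr^2\qquad\text{for }\|u\|\le r .$$
With probability tending to one we also have $\|S\|^2\le3\omega\lambda_j=nr^2/16$ for all models. The convex function $\sqrt nS'u+B(u)$ is then positive for $\|u\|=r$ and zero at the origin. Its minimum is thus attained in this ball and is within $14\eta nr^2$ of $-\|S\|^2/2$. The same holds with $S_0$ in place of $S$ when $u$ is restricted to the first $d$ coordinates. Subtracting and taking $\eta$ small gives the second inequality. $\square$

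Lemma 6 and Theorem 1 show that $R^*-\Lambda(\alpha)=O(\alpha)$ as $\alpha\to0$. Hence $\tau^*(A)$ is finite under $C3$.

**Theorem 4.** *Assume $C1$–$C3$. Let $k_n>d$, $k_nL/n\to A\in[0,\infty]$ and $0\le a_n=o(n)$, and let $a_n^*$ be given by (6). Then*

$$\mathscr P(\hat s=s_0)\to\begin{cases}1&\text{if }\ \liminf a_n/a_n^*>1,\\[2pt]0&\text{if }\ \limsup a_n/a_n^*<1.\end{cases} \tag{24}$$

*Proof.* Let $a_n\ge(1+\varepsilon)a_n^*$ and $\hat\alpha=|\hat s|L/n$. Then $a_n/(2L)\ge\tau^*(A)+\varepsilon\omega$. We have $R_n(s_0)\to R^*$ and $a_nd=o(n)$. Theorem 1, definition (21) and continuity of $\Lambda$ give
$$0\ge\frac{GIC(\hat s)-GIC(s_0)}{2n}\ge\Lambda(\hat\alpha)-R^*+\frac{a_n}{2L}\hat\alpha-o_P(1)\ge\varepsilon\omega\hat\alpha-o_P(1).$$
Thus $\hat\alpha\to0$ and $R_n(\hat s)\le R^*+o_P(1)$. By Theorem 2(i), $\hat\theta\to\theta^*$, so $\hat s\supseteq s_0$ with probability tending to one. Since $\lambda_j\le j\log(eP)$, Lemma 6 shows that for some $\delta>0$ all proper supersets with $j\le\delta n/L$ satisfy
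$$2n\{R_n(s_0)-R_n(s)\}\le(2+\varepsilon)\omega j\log P<a_nj .$$
None of them is selected, which proves the first case.

In the second case we may pass to subsequences on which the same term attains the maximum in (6). Suppose that $a_n\le2(1-\varepsilon)\tau^*(A)L$ with $\tau^*(A)>0$. Choose $\alpha<A$ such that $R^*-\Lambda(\alpha)>(1-\varepsilon)\tau^*(A)\alpha$. By Theorem 1, the best model of size at most $\alpha n/L$ has smaller GIC than $s_0$ with probability tending to one.

Suppose that $a_n\le2(1-\varepsilon)\omega\log P$. Condition on $(w_i)$ and apply Lemma 1 with $g_i=\psi_i$, $e_i=0$, a small $\delta$ and $\ell_n=(1-\delta)\log P$. Under $C2$(a) the columns are independent. With probability tending to one, some $s$ with $j=1$ therefore satisfies
$$S_s^2\ge2(1-\delta)^4\omega\log P .$$
Under $C2$(b) choose the column by means of the vectors $\xi_i$ in (14), which have $P^{1-o(1)}$ coordinates. The choice is independent of $(\zeta_i)$, whose contribution to $S_s$ is $o_P(1)$, so the same bound holds. For small $\delta$, (23) gives $GIC(s)<GIC(s_0)$. $\square$

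*Remark 3.* Suppose that all nonconstant predictors are jointly Gaussian, with covariance eigenvalues bounded away from 0 and $\infty$, and that $y$ is independent of $z$ given $x$. Write $z=\Gamma x+\tilde z$ with $\tilde z$ centered and independent of $w$. After standardization $\tilde z$ satisfies $C2$(b). Replacing $z$ by $\tilde z$ does not change the span of a model containing $s_0$, and adding $s_0$ to a model costs at most $d$ columns. So Theorems 1–3 hold, with $\hat\theta+\Gamma'\hat b$ and $\tilde z$ in place of $\hat\theta$ and $z$. Theorem 4 holds unchanged, because the eigenvalue bounds turn the conclusion of Theorem 2(i) into consistency of the original slopes.

*Remark 4.* The second term in (6) can dominate. Consider the logistic loss with $x=(1,x_1)'$. Let $x_1$ be symmetric, with $|x_1|=1$ with probability $36/41$ and $|x_1|=2$ otherwise. Let $y=1$ exactly when $x_1\in\{1,-2\}$. Direct calculation gives
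$$\theta^*=(0,\log3)',\qquad\omega=\tfrac78,\qquad R^*=\frac{36\log(4/3)+5\log10}{41}>0.533 .$$
Given $w$, let $W$ be standard normal conditioned on $(2y-1)(0.6x_1+W)>0$. Then
$$I(W)=-\frac{36\log\Phi(0.6)+5\log\Phi(-1.2)}{41}<0.546,$$
and the loss of $r(0.6x_1+W)$ tends to zero as $r\to\infty$. By Lemma 4(i), $\Lambda(0.546)=0$, so $\tau^*(\infty)>0.97$. Let $\log n=o(\log P)$ and $a_n=1.8\log P$. Then rule (3) is consistent for every bound with $d<k_n=o(n/L)$. Without a bound it selects $s_0$ with probability tending to zero.

The ratio $\tau^*(\infty)/\omega$ can be arbitrarily large. Take $\rho(y,m)=|y-m|$ and $y=x'\theta^*+e$. Let $e$ be independent of $x$ and symmetric, with variance 1 and a bounded continuous density $f$ such that $f(0)>0$. Then $\omega=1/(2f(0))$ and $R^*=E|e|$. The choice $\sigma W=e+\eta Z$ with $\sigma^2=1+\eta^2$ has $I(W)=\frac12\log(1+\eta^{-2})$ and loss at most $\eta$. For $\eta=R^*/2$ this gives
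$$\tau^*(\infty)\ge\frac{R^*}{\log(1+4/R^{*2})}.$$
This bound does not involve $f(0)$, which may be arbitrarily large while $R^*$ stays bounded away from zero.

*Remark 5.* In a correctly specified logistic model $\omega=1$ and $\tau^*(A)=1$ for $A>0$. Let $P=n^\kappa$ with $\kappa>1$, and minimize EBIC over all subsets. Under $C1$–$C3$, Theorems 3 and 4 give three regimes.

- For $\gamma>1-1/(2\kappa)$, the range proposed in [5], selection is consistent.
- For $1-3/(2\kappa)<\gamma<1-1/(2\kappa)$, the selected model strictly contains $s_0$ with probability tending to one, but the estimator is still consistent.
- For $0\le\gamma<1-3/(2\kappa)$, the selected model has size of order $n/\log n$ and the estimator is inconsistent.

In particular, for BIC the transition between the last two regimes occurs at $P=n^{3/2}$.

## References

1. Abramovich F and Grinshtein V (2016) Model selection and minimax estimation in generalized linear models. IEEE Trans Inform Theory, 62:3721-3730
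2. Barber RF and Drton M (2015) High-dimensional Ising model selection with Bayesian information criteria. Electron J Statist, 9:567-607
3. Bickel PJ, Kur G and Nadler B (2018) Projection pursuit in high dimensions. Proc Natl Acad Sci USA, 115:9151-9156
4. Birgé L and Massart P (2007) Minimal penalties for Gaussian model selection. Probab Theory Related Fields, 138:33-73
5. Chen J and Chen Z (2012) Extended BIC for small-n-large-P sparse GLM. Statist Sinica, 22:555-574
6. Dembo A and Kontoyiannis I (2002) Source coding, large deviations, and approximate pattern matching. IEEE Trans Inform Theory, 48:1590-1615
7. Fan J and Zhou WX (2016) Guarding against spurious discoveries in high dimensions. J Mach Learn Res, 17(203):1-34
8. Fan Y and Tang CY (2013) Tuning parameter selection in high dimensional penalized likelihood. J R Statist Soc B, 75:531-552
9. Floyd S and Warmuth M (1995) Sample compression, learnability, and the Vapnik-Chervonenkis dimension. Mach Learn, 21:269-304
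10. Föllmer H (1985) An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Inform Sci, 69:156-163
11. Gamarnik D and Zadik I (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann Statist, 50:880-903
12. Kubkowski M and Mielniczuk J (2020) Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. Entropy, 22:153
13. Lee J, Chae M and Martin R (2024) Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359
14. Marcus A, Spielman D and Srivastava N (2015) Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem. Ann Math, 182:327-350
15. McCann RJ (1997) A convexity principle for interacting gases. Adv Math, 128:153-179
16. Mielniczuk J and Szymanowski H (2015) Selection consistency of Generalized Information Criterion for sparse logistic model. In: Stochastic Models, Statistics and Their Applications, Springer
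17. Montanari A and Zhou K (2024) Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970
18. Ohayon G, Manor H, Michaeli T and Elad M (2025) Compressed image generation with denoising diffusion codebook models. arXiv:2502.01189
19. Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged), 34:335-343
20. Sur P and Candès EJ (2019) A modern maximum-likelihood theory for high-dimensional logistic regression. Proc Natl Acad Sci USA, 116:14516-14525
21. Venkataramanan R, Sarkar T and Tatikonda S (2014) Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans Inform Theory, 60:3265-3278
22. Xu Y, Ohzeki M and Kabashima Y (2025) Storage capacity of perceptron with variable selection. arXiv:2512.01861
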